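\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\spn}{span}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal designs for the linear oracle in nonparametric regression with Markovian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which time points keep the risk of the best linear oracle closest to its risk in the continuous time model, uniformly over a Sobolev ellipsoid, and whether point observations can do this as well as the same number of arbitrary stochastic integrals. We answer the second question for all smooth Markovian error processes, all sample sizes and all degrees of smoothness above one. Whenever the answer is positive, the unique optimal design consists of the zeros of a Karhunen--Lo\`eve eigenfunction. This is always the case up to smoothness two. For smoother functions it is the case if and only if a signal-to-noise ratio reaches a threshold. We compute this threshold, its least upper bound over all kernels, and its limit, which does not depend on the kernel. For series truncated at a fixed fraction of the sample size we find the optimal asymptotic efficiency, which equals $4/\pi^2$ for saturated designs. The oracle efficiency is also shown to be the exact price of discretizing all linear estimators by a rule that does not depend on the regression function.
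\end{abstract}

\section{Introduction}

In the nonparametric regression model
\begin{equation}\label{model}
Y_t=f(t)+\varepsilon_t,\qquad t\in[0,1],
\end{equation}
with correlated errors, the precision of an estimator stays bounded even if the whole trajectory is recorded. A design is therefore naturally judged by the share of this precision that it retains. For a fixed finite number of regression functions, asymptotically optimal designs go back to Sacks and Ylvisaker (1966, 1968), and discrete approximations of the best linear unbiased estimator were developed by Dette, Konstantinou and Zhigljavsky (2017). Designs which are optimal for a fixed sample size are known mainly for particular models [see, for example, Harman and \v Stulajter (2011), or Santin (2022) for interpolation].

Dette, Schorning and Konstantinou (2018) studied series estimators in model \eqref{model} with Markovian errors. They showed that the best linear oracle based on the trajectory has mean integrated squared error $\int f^2/(1+c)$, where $c$ is an explicit quadratic functional of $f$. Their designs are obtained by truncating the series, replacing stochastic integrals by sums and minimizing a trace criterion numerically.

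This suggests asking what the replacement of integrals by sums costs the oracle itself. Which design is best if the series is not truncated? Would anything be gained if, instead of the values of the process, one could record the same number of freely chosen stochastic integrals? We show that often nothing would be gained, and we determine exactly when.

The closest earlier work belongs to the theory of $n$-widths [see Pinkus (1985), and Micchelli and Wahba (1981) for the relation to design]. Melkman and Micchelli (1978) discovered that the zeros of an eigenfunction of a totally positive kernel generate optimal approximation spaces. Our designs are their knots, and for twice differentiable regression functions the optimality of these designs is a short consequence of their result. For smoother classes, optimal spaces are obtained by raising the degree of the splines [see Floater and Sande (2019) and Ulitskaya and Vinogradov (2019)]. An experimenter cannot do this, because the error process fixes the degree. Our main results concern this case. We use ideas from the general criteria for optimal subspaces of Karlovitz (1976) and Floater et al.\ (2021). The additional ingredient is an identity for Markovian kernels (Lemma \ref{identity}), which removes the singularity from such criteria and allows us to evaluate them.

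Section \ref{sec2} introduces the oracle efficiency and explains its meaning for estimators that can be calculated from the data. Section \ref{sec3} contains the results for a fixed sample size. In Section \ref{sec4} we derive the limit of the threshold and treat truncated series. Examples are given in Section \ref{sec5}, and the proofs are collected in Section \ref{sec6}.

\section{The oracle efficiency of a design}\label{sec2}

Let $\varepsilon$ be a centered Gaussian process with triangular covariance kernel $K(s,t)=u(s)v(t)$, $s\le t$. We assume throughout that
\begin{equation}\label{ass}
u,v\in C^3([0,1]),\qquad u(0)\ge0,\qquad v>0,\qquad \sigma^2:=\dot uv-u\dot v>0,
\end{equation}
and put $q=u/v$. The reproducing kernel Hilbert space $H$ of $K$ consists of the functions with a square integrable derivative, and its norm is given by
\[
\|f\|^2=\frac{f^2(0)}{u(0)v(0)}+\int_0^1\Big\{\frac d{dt}\frac{f(t)}{v(t)}\Big\}^2\frac{dt}{\dot q(t)}.
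\]
If $u(0)=0$, we require $f(0)=0$ and omit the first term. Thus $\|f\|^2$ is the constant $c$ from the introduction. Each $g\in H$ defines a stochastic integral $\ip gY$ with mean $\ip gf$ and variance $\|g\|^2$. The choice $g=\int K(\cdot,t)\eta(dt)$ gives $\int Y_t\,\eta(dt)$ for any signed measure $\eta$.

We have the orthogonal decomposition $H=H_\partial\oplus H_0$, where $H_\partial=\spn\{K(\cdot,0),K(\cdot,1)\}$ and $H_0=\{f\in H:f(0)=f(1)=0\}$. Let $n\ge2$. A \emph{scheme} of size $n$ is a subspace $G$ spanned by $H_\partial$ and $n-1$ further elements of $H$. It describes the observation of $Y_0$, $Y_1$ and $n-1$ stochastic integrals. A \emph{design}
\[
\tau=\{0=t_0<t_1<\dots<t_n=1\}
\]
is identified with the scheme spanned by the functions $K(\cdot,t_i)$. Note that it has $n+1$ points. We write $P$, or $P_\tau$, for the orthogonal projection onto the scheme.

For $\theta\in\mathbb R$ we have
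\begin{equation}\label{oracle}
\min_{g\in G}\mathbb E(\ip gY-\theta)^2=\min_{g\in G}\big\{(\ip gf-\theta)^2+\|g\|^2\big\}=\frac{\theta^2}{1+\|Pf\|^2}.
\end{equation}
Summing over the Fourier coefficients of $f$ in any orthonormal basis, we see that the best linear oracle based on $G$ has mean integrated squared error $\int f^2/(1+\|Pf\|^2)$. We therefore define the \emph{oracle efficiency} on a class $\F\subset H$ by
\[
\eff(G,\F)=\inf_{f\in\F}\frac{1+\|Pf\|^2}{1+\|f\|^2},
\]
and call a design optimal if it maximizes this quantity among all designs of size $n$.

The classes $\F$ are defined through the operator
\[
Af=-\frac1v\frac d{dt}\Big\{\frac1{\dot q}\frac d{dt}\frac fv\Big\}
=-\frac d{dt}\big(\sigma^{-2}\dot f\big)+Vf,\qquad V=\frac1v\frac d{dt}\big(\sigma^{-2}\dot v\big).
\]
Up to a constant factor, $Af$ is the density of the oracle measure in Theorem 3.1 of Dette, Schorning and Konstantinou (2018). Let $0<\mu_1<\mu_2<\dots$ be the Dirichlet eigenvalues of $A$, and let $\psi_j$ be the $L^2$-normalized eigenfunctions with $\dot\psi_j(0)>0$. These form the Karhunen--Lo\`eve basis of the error process conditioned on its end values. The functions $e_j=\psi_j/\sqrt{\mu_j}$ are an orthonormal basis of $H_0$, and we write $f_j=\ip f{e_j}$. For $r,Q>0$ define
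\[
\F_r(Q)=\{f\in H:R(f)\le1\},\qquad R(f)=\frac1Q\sum_{j\ge1}\mu_j^rf_j^2 .
\]
This is a Sobolev ellipsoid of smoothness $r+1$. In particular, $\F_1(Q)=\{f\in H:\int(Af)^2\le Q\}$.

For $\kappa\le1$, the inequality $\eff(G,\F_r(Q))\ge\kappa$ says that $\kappa\|f\|^2-\|Pf\|^2\le1-\kappa$ whenever $R(f)\le1$. By scaling, it is equivalent to
\begin{equation}\label{hom}
R(f)+\|Pf\|^2\ge\kappa\{R(f)+\|f\|^2\}\qquad\text{whenever }R(f)<\infty.
\end{equation}
Since $G\supset H_\partial$, it suffices to check \eqref{hom} for $f\in H_0$.

Although the oracle depends on $f$, its efficiency governs ordinary estimators as well. Let $P_\tau Y$ be the function in $\spn\{K(\cdot,t_i)\}$ which interpolates the data, and let $\hat f$ minimize the penalized least squares criterion $\|P_\tau Y-P_\tau h\|^2+R(h)$ with respect to $h$. We complete the data to a path by
\[
\tilde Y=P_\tau Y+(I-P_\tau)\hat f .
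\]

\begin{theorem}\label{transfer}
For every design $\tau$ and all $g\in H$, $\theta\in\mathbb R$ and $f\in\F_r(Q)$,
\[
\mathbb E(\ip g{\tilde Y}-\theta)^2\le\frac{\mathbb E(\ip gY-\theta)^2}{\eff(\tau,\F_r(Q))}.
\]
No rule which replaces each $\ip gY$ by a linear combination of $Y_{t_0},\dots,Y_{t_n}$ achieves a smaller factor.
\end{theorem}

Hence any linear series estimator for the continuous time model can be applied to $\tilde Y$. Its mean integrated squared error then grows by at most the factor $1/\eff$, at every function of the class.

\section{Optimal designs for a fixed sample size}\label{sec3}

By Sturm's theorem, $\psi_n$ has exactly $n+1$ zeros in $[0,1]$, all of them simple. They form the \emph{nodal design} $\tau_n^*$. We put
\[
\gamma=Q/\mu_n^r,\qquad z_j=\mu_j/\mu_n.
\]
The number $\gamma$ is the largest signal-to-noise ratio of the statistic $\ip{e_n}Y$ over $\F_r(Q)$. The benchmark for point observations follows from the standard dimension argument for $n$-widths.

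\begin{proposition}\label{bound}
Every scheme of size $n$ satisfies
\begin{equation}\label{ub}
\eff(G,\F_r(Q))\le\frac1{1+\gamma}.
\end{equation}
Equality holds if one observes $Y_0$, $Y_1$ and the integrals $\int_0^1Y_t\psi_j(t)dt$, $j<n$. No design other than $\tau_n^*$ can give equality.
\end{proposition}

We say that \emph{discretization is free} if some design gives equality in \eqref{ub}. In this case $\tau_n^*$ is the unique optimal design. To decide when this happens, let $S_n=P_{\tau_n^*}H_0$, which is a space of dimension $n-1$, and define
\[
\rho_r(z)=\frac1{1-z^r}-\frac z{r(1-z)}\quad(z\ne1),\qquad\rho_r(1)=\frac{r+1}{2r}.
\]
This function is continuous and monotone, with $\rho_r(0)=1$ and $\rho_r(\infty)=1/r$ (see Lemma \ref{rho}).

\begin{theorem}\label{main}
Assume \eqref{ass} and let $n\ge2$.
\begin{itemize}
\item[(A)] If $0<r\le1$, discretization is free for every $Q>0$.
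\item[(B)] If $r>1$, discretization is free if and only if $\gamma\ge\gamma_n:=1/\kappa_n-1$, where
\begin{equation}\label{kappa}
\kappa_n=\min\Big\{\sum_{j\ge1}\rho_r(z_j)g_j^2:\ g\in S_n,\ \|g\|=1\Big\}.
\end{equation}
\item[(C)] If $r>1$, then $0<\gamma_n<r-1$. For each $n$, the supremum of $\gamma_n$ over all kernels satisfying \eqref{ass} equals $r-1$.
\end{itemize}
\end{theorem}

\begin{remark}{\rm ~
\begin{itemize}
\item[(1)] The design $\tau_n^*$ depends neither on $r$ and $Q$ nor on the basis used for estimation. For every kernel it is optimal simultaneously for all classes with $Q\ge(r-1)\mu_n^r$.
\item[(2)] In our notation, the inequality of Melkman and Micchelli (1978) reads
\begin{equation}\label{MM}
\|(I-P_{\tau_n^*})f\|^2\le\sum_jz_jf_j^2.
\end{equation}
Part (A) can be deduced from it. The proof below shows that the analogue of \eqref{MM} with $z_j^r$ fails for every $r>1$ and every kernel. Thus point evaluations are never optimal in the corresponding $n$-width problem. By part (B), they nevertheless remain exactly optimal for the oracle if the signal is strong enough.
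\end{itemize}}
\end{remark}

\section{Efficient designs for large samples}\label{sec4}

\subsection{The limit of the threshold}

The bound $r-1$ grows with the smoothness. For a fixed kernel and large $n$ the threshold is smaller, and its limit is universal.

\begin{theorem}\label{limit}
For every kernel satisfying \eqref{ass} and every $r>1$,
\[
\lim_{n\to\infty}\kappa_n=\frac4{\pi^2}+\frac6{\pi^2r}-\frac8{\pi^2}\sum_{k=3,5,\dots}\frac1{k^2(k^{2r}-1)}.
\]
\end{theorem}

For $r=2$ the limit is $1-\tanh(\pi/2)/\pi\approx0.708$, and for $r=3$ it is approximately $0.608$. It always exceeds $4/\pi^2$. Hence a signal-to-noise ratio $\gamma\ge\pi^2/4-1$ makes discretization free for any given kernel and smoothness, provided that $n$ is large.

\subsection{Truncated series}

Next we consider the model $\mathcal V_J=H_\partial+\spn\{\psi_1,\dots,\psi_J\}$ with unrestricted coefficients. Here $\eff(\tau,\mathcal V_J)$ is the smallest eigenvalue of the matrix $(\ip{P_\tau e_j}{e_k})_{j,k\le J}$. It is also the smallest efficiency of a best linear unbiased estimator of a linear combination of the coefficients, relative to the continuous time model. It vanishes if $J\ge n$, while for $J<n$ a scheme of integrals has efficiency one. We write $\sinc y=\sin y/y$.

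\begin{theorem}\label{trunc}
Assume \eqref{ass}, $J<n$ and $J/n\to\xi\in(0,1]$. Then
\[
\lim_{n\to\infty}\sup_\tau\eff(\tau,\mathcal V_J)=\lim_{n\to\infty}\eff(\tau_n^*,\mathcal V_J)=\sinc^2(\pi\xi/2),
\]
where the supremum is taken over all designs of size $n$. In the saturated case $J=n-1$ the limit is $4/\pi^2$.
\end{theorem}

We do not determine the optimal design for $\F_r(Q)$ below the threshold. However, Theorem \ref{trunc} shows that the loss $1-\eff$ of the nodal design is then asymptotically within a factor $1.7$ of the optimum. This loss is of order $\gamma^{1/r}$, compared with the order $\gamma$ for integrals.

\begin{corollary}\label{below}
Fix $r>1$ and $0<\gamma\le r-1$. Let $Q=\gamma\mu_n^r$ and $\Delta=\frac{r-1}r\big(\frac\gamma{r-1}\big)^{1/r}$. Then $1-\eff(\tau_n^*,\F_r(Q))\le\Delta$ for all $n$, and
\[
\liminf_{n\to\infty}\inf_\tau\{1-\eff(\tau,\F_r(Q))\}\ge(1-4/\pi^2)\Delta .
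\]
\end{corollary}

\section{Examples}\label{sec5}

\subsection{The exponential kernel}

For $K(s,t)=\exp(-L|s-t|)$ we have $\psi_j(t)=\sqrt2\sin(j\pi t)$ and $\mu_j=(L^2+j^2\pi^2)/(2L)$. The nodal design is therefore equidistant for all $L$.

For $1\le k<n$, let $g^{(k)}\in S_n$ be the normalized representer in $H_0$ of the functional $f\mapsto\sum_i\sin(k\pi i/n)f(i/n)$. By the orthogonality of the discrete sines,
\begin{equation}\label{alias}
(g_j^{(k)})^2\propto1/\mu_j\ \text{ if }j=|k+2mn|\text{ for some }m\in\mathbb Z,\qquad g_j^{(k)}=0\ \text{ otherwise.}
\end{equation}
The index sets are disjoint, so this basis diagonalizes the form in \eqref{kappa}. For $r=2$ we have $1-\rho_2(z)=z/\{2(1+z)\}$. Using
\[
\sum_{m\in\mathbb Z}\frac1{a^2+(\vartheta+2\pi m)^2}=\frac{\sinh a}{2a(\cosh a-\cos\vartheta)},
\]
we find the diagonal entries
\begin{equation}\label{explicit}
1-\frac{\alpha\sinh\beta}{2\beta\sinh\alpha}\cdot\frac{\cosh\alpha-\cos(k\pi/n)}{\cosh\beta-\cos(k\pi/n)},\qquad\alpha=\frac Ln,\quad\beta=\sqrt{\pi^2+2\alpha^2}.
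\end{equation}
They decrease strictly in $k$, and $\kappa_n$ is the value at $k=n-1$. Table \ref{tab} shows the resulting thresholds.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}\hline
&4 points&7 points&limit\\\hline
$L=1$&0.299&0.380&0.412\\
$L=5$&0.359&0.388&0.412\\
Brownian motion&0.295&0.380&0.412\\\hline
\end{tabular}
\caption{\it The threshold $\gamma_n$ for smoothness three $(r=2)$.}\label{tab}
\end{table}

\subsection{Brownian motion}

For $K(s,t)=s\wedge t$ the eigenfunctions are the same and $\mu_j=j^2\pi^2$. Thus \eqref{alias} remains valid, and \eqref{explicit} holds in the limit $\alpha\to0$. The following result shows that the optimal design itself changes at the threshold.

\begin{proposition}\label{unlock}
For Brownian motion, $r=2$ and $n\ge3$, there exists $\epsilon>0$ such that the equidistant design is not optimal if $\gamma_n-\epsilon<\gamma<\gamma_n$.
\end{proposition}

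A change of time gives nodal designs that are not equidistant. If $u(t)=t/(1+at)$ with $a>0$ and $v=1$, then $\psi_n(t)$ is proportional to $(1+at)^{-1/2}\sin\{n\pi\log(1+at)/\log(1+a)\}$. The nodal design is $t_i=\{(1+a)^{i/n}-1\}/a$.

\section*{References}
\begin{small}
\begin{description}\itemsep0pt
\item Dette, H., Konstantinou, M. and Zhigljavsky, A. (2017). A new approach to optimal designs for correlated observations. {\it Ann. Statist.} 45, 1579--1608.
\item Dette, H., Schorning, K. and Konstantinou, M. (2018). Optimal designs for series estimation in nonparametric regression with correlated data. arXiv:1812.05553.
\item Floater, M. S., Manni, C., Sande, E. and Speleers, H. (2021). Best low-rank approximations and Kolmogorov $n$-widths. arXiv:2007.13196.
\item Floater, M. S. and Sande, E. (2019). Optimal spline spaces for $L^2$ $n$-width problems with boundary conditions. arXiv:1709.02710.
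\item Harman, R. and \v Stulajter, F. (2011). Optimality of equidistant sampling designs for the Brownian motion with a quadratic drift. {\it J. Statist. Plann. Inference} 141, 2750--2758.
\item Karlovitz, L. A. (1976). Remarks on variational characterizations of eigenvalues and $n$-width problems. {\it J. Math. Anal. Appl.} 53, 99--110.
\item Melkman, A. A. and Micchelli, C. A. (1978). Spline spaces are optimal for $L^2$ $n$-width. {\it Illinois J. Math.} 22, 541--564.
\item Micchelli, C. A. and Wahba, G. (1981). Design problems for optimal surface interpolation. In {\it Approximation Theory and Applications}, 329--348. Academic Press.
\item Pinkus, A. (1985). {\it $n$-Widths in Approximation Theory}. Springer.
\item P\"oschel, J. and Trubowitz, E. (1987). {\it Inverse Spectral Theory}. Academic Press.
\item Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. {\it Ann. Math. Statist.} 37, 66--89.
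\item Sacks, J. and Ylvisaker, D. (1968). Designs for regression problems with correlated errors: many parameters. {\it Ann. Math. Statist.} 39, 49--69.
\item Santin, G. (2022). Equally spaced points are optimal for Brownian Bridge kernel interpolation. arXiv:2210.15959.
\item Ulitskaya, A. Yu. and Vinogradov, O. L. (2019). Optimal subspaces for mean square approximation of classes of differentiable functions with boundary conditions. arXiv:1905.10593.
\end{description}
\end{small}

\section{Technical details}\label{sec6}

\noindent{\bf Proof of Theorem \ref{transfer}.}
Let $R(f,h)$ be the bilinear form of $R$. The set $\{f\in H:R(f)<\infty\}$ is a Hilbert space with inner product $[f,h]=\ip{Pf}{Ph}+R(f,h)$, and $\hat f$ is characterized by $[\hat f,h]=\ip{Ph}Y$ for all $h$. The efficiency is positive, because $(I-P)f$ is bounded on $\F_r(Q)$. With $\delta=1/\eff-1$, inequality \eqref{hom} becomes $\|(I-P)f\|^2\le\delta[f,f]$.

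Put $g_\perp=(I-P)g$. By the Riesz theorem there exists $h$ with $[h,\cdot]=\ip{g_\perp}\cdot$ and $[h,h]\le\delta\|g_\perp\|^2$. Then
\[
\ip g{\tilde Y}=\ip{Pg}Y+[h,\hat f]=\ip{Pg+Ph}Y.
\]
This statistic has mean $\ip gf-R(h,f)$, and $R(h,f)^2\le R(h)$ for $f\in\F_r(Q)$. By the triangle inequality in $\mathbb R\oplus H$ and the Cauchy--Schwarz inequality, its root mean squared error is at most
\[
\big\{(\ip gf-\theta)^2+\|Pg\|^2\big\}^{1/2}+\sqrt\delta\,\|g_\perp\|\le\sqrt{1+\delta}\,\big\{(\ip gf-\theta)^2+\|g\|^2\big\}^{1/2}.
\]
For the second assertion take $\theta=1$ and $g=f/(1+\|f\|^2)$, and use \eqref{oracle}.\hfill$\Box$

\medskip\noindent{\bf Proof of Proposition \ref{bound}.}
Note that $R(f)=\gamma^{-1}\sum_jz_j^rf_j^2$. There is a nonzero $f\in\spn\{e_1,\dots,e_n\}$ with $Pf=0$. It satisfies $R(f)\le\|f\|^2/\gamma$, with equality only if it is a multiple of $e_n$. Inserting $f$ in \eqref{hom} proves \eqref{ub} and shows that equality forces $Pe_n=0$. For a design this means $\tau=\tau_n^*$.

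For $\kappa=1/(1+\gamma)$, condition \eqref{hom} takes the form
\begin{equation}\label{star}
\kappa\,b(f,f)\le\|Pf\|^2\quad(f\in\mathcal D),\qquad b(f,h)=\sum_j(1-z_j^r)f_jh_j,
\end{equation}
where $\mathcal D=\{f\in H_0:R(f)<\infty\}$. The stated integrals generate $H_\partial+\spn\{e_1,\dots,e_{n-1}\}$, for which \eqref{star} is obvious.\hfill$\Box$

\medskip
The proof of Theorem \ref{main} requires two lemmas.

\begin{lemma}\label{rho}
We have $\rho_r(e^{2y})=\frac12\{1+r^{-1}-\lambda(y)\}$, where $\lambda(y)=\coth(ry)-r^{-1}\coth y$ is smooth and odd. If $r<1$, then $\lambda$ is decreasing. If $r>1$, it is strictly increasing, and it is concave on $[0,\infty)$.
\end{lemma}

\noindent{\bf Proof.}
The representation follows from $1/(1-e^{2y})=(1-\coth y)/2$. For $y>0$,
\[
\lambda'(y)=\frac1{ry^2}\Big\{\frac{y^2}{\sinh^2y}-\frac{(ry)^2}{\sinh^2ry}\Big\},\qquad
\lambda''(y)=\frac{2\{\omega(ry)-\omega(y)\}}{ry^3},
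\]
where $\omega(y)=y^3\cosh y/\sinh^3y$. The function $y/\sinh y$ is strictly decreasing. So is $\omega$, because $(\log\omega)'(y)<0$ is equivalent to $3\sinh x<x(2+\cosh x)$ for $x=2y$, which follows by comparing power series.\hfill$\Box$

\begin{lemma}\label{identity}
Every $g\in S_n$ satisfies $g_n=0$ and $\displaystyle\sum_{j\ne n}\frac{z_j}{1-z_j}\,g_j^2=0$.
\end{lemma}

\noindent{\bf Proof.}
Let $t_i$ be the zeros of $\psi_n$. There are weights $w_i$ such that $\ip gf=\sum_{i=1}^{n-1}w_if(t_i)$ for $f\in H_0$. In particular, $g_n=0$. Define $h\in H_0$ by $h=a_i\psi_n$ on $[t_{i-1},t_i]$. Integration by parts on each cell gives
\[
\ip hf-\mu_n\int_0^1hf=\sum_{i=1}^{n-1}(a_i-a_{i+1})\frac{\dot\psi_n(t_i)}{\sigma^2(t_i)}f(t_i),\qquad f\in H_0.
\]
The zeros are simple, so the constants $a_i$ can be chosen such that the right hand side equals $\ip gf$. Taking $f=e_j$ yields $(1-1/z_j)h_j=g_j$. Therefore
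\[
\sum_{j\ne n}\frac{z_j}{z_j-1}g_j^2=\ip gh=\sum_iw_ih(t_i)=0.\tag*{$\Box$}
\]

\noindent{\bf Proof of Theorem \ref{main}.}
Let $P=P_{\tau_n^*}$, and define $\kappa_n$ by \eqref{kappa} for all $r>0$. We show that \eqref{star} holds for a number $\kappa>0$ if and only if $\kappa\le\kappa_n$.

For $g\in S_n$ put $Tg=\sum_{j\ne n}(1-z_j^r)^{-1}g_je_j\in\mathcal D$. Then $b(Tg,f)=\ip gf$ for all $f\in\mathcal D$. The operator $\Gamma=PT$ on $S_n$ is symmetric, and Lemma \ref{identity} gives
\begin{equation}\label{Gamma}
\ip{\Gamma g}g=b(Tg,Tg)=\sum_{j\ne n}\frac{g_j^2}{1-z_j^r}=\sum_j\rho_r(z_j)g_j^2.
\end{equation}
By Lemma \ref{rho}, $\rho_r$ lies between $1$ and $1/r$. Hence $\Gamma$ is positive definite with smallest eigenvalue $\kappa_n$, and $b$ is positive definite on the $(n-1)$-dimensional space $TS_n$.

The form $b$ is not positive definite on any space of dimension $n$, because $b(f,f)\le0$ if $f_1=\dots=f_{n-1}=0$. Every $h\in\mathcal D$ with $Ph=0$ is $b$-orthogonal to $TS_n$, and consequently $b(h,h)\le0$. Now write $f\in\mathcal D$ as $f=T\Gamma^{-1}Pf+h$. Then $Ph=0$, and therefore
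\[
b(f,f)\le\ip{\Gamma^{-1}Pf}{Pf},
\]
with equality for $f\in TS_n$. As $P$ maps $TS_n$ onto $S_n$, the claim follows. This proves (B). It also proves (A), since $\kappa_n\ge1$ for $r\le1$. For $r=1$ we have $\Gamma=I$ and recover \eqref{MM}.

For $r>1$, Lemma \ref{rho} gives $1/r<\kappa_n<1$, which is the first statement in (C). For the second, fix $n$ and let $V(t)=M\max\{0,\cos(2\pi nt)\}^2$ with $M>0$. Let $u$ and $v$ solve $\ddot y=Vy$ with $u(0)=\dot v(0)=0$ and $\dot u(0)=v(0)=1$. Then \eqref{ass} holds with $\sigma=1$, and $A=-d^2/dt^2+V$.

Since $V$ is symmetric about every point $i/n$, repeated odd reflection of the first Dirichlet eigenfunction on $[0,1/n]$ produces a multiple of $\psi_n$. Thus $t_i=i/n$. Moreover, $\mu_n\le4\pi^2n^2$, because $V$ vanishes on a subinterval of $[0,1/n]$ of length $1/(2n)$.

Let $g\in S_n$ equal one at $t_1$ and vanish at the other nodes. It solves $\ddot g=Vg$ on each cell, so that $0\le g\le1$. As $M\to\infty$ we have $\|g\|^2=\int(\dot g^2+Vg^2)\to\infty$, since a bound on $\int\dot g^2$ implies $g\ge1/2$ on a fixed neighborhood of $t_1$. Hence
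\[
\sum_jg_j^2/z_j=\mu_n\int_0^1g^2=o(\|g\|^2).
\]
The probability measure with masses $g_j^2/\|g\|^2$ at the points $z_j$ thus escapes to infinity, and $\kappa_n\to\rho_r(\infty)=1/r$.\hfill$\Box$

\medskip
The results of Section \ref{sec4} are proved by comparison with Brownian motion. Let $\Pi_\tau=(\ip{P_\tau e_j}{e_k})_{j,k\ge1}$, which is an orthogonal projection in $\ell^2$. Put $x(t)=\int_0^t\sigma/\int_0^1\sigma$. The Liouville transformation $f(t)=\dot x(t)^{1/2}y(x(t))$ is unitary in $L^2$ and maps zeros to zeros. It turns $A$ into a constant multiple of $-d^2/dx^2+W$, where $W$ is continuous. If designs are mapped by $x$, it changes neither $\Pi_\tau$ nor the ratios $z_j$. From now on we may therefore assume that $\|f\|^2=\int(\dot f^2+Wf^2)$ on $H_0$. This norm is equivalent to $|f|=(\int\dot f^2)^{1/2}$. A superscript $0$ refers to the case $W=0$, and $\bar\tau_n$ is the equidistant design.

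\begin{lemma}\label{compare}
In operator norm, $\Pi_\tau-\Pi_\tau^0\to0$ as the mesh of $\tau$ tends to zero, and $\Pi_{\tau_n^*}-\Pi_{\bar\tau_n}^0\to0$ as $n\to\infty$.
\end{lemma}

\noindent{\bf Proof.}
We use the classical estimates [see P\"oschel and Trubowitz (1987), Chapter 2]
\begin{equation}\label{SL}
\begin{gathered}
\mu_j=j^2\pi^2+O(1),\qquad\psi_j(x)=\sqrt2\sin(j\pi x)+O(1/j),\\
\dot\psi_j(x)=\sqrt2\,j\pi\cos(j\pi x)+O(1),
\end{gathered}
\end{equation}
which hold uniformly in $x$. Let $U,U^0:H_0\to\ell^2$ be the two coefficient maps. The $j$th coordinate of $(U-U^0)f$ is $\int\dot f(\dot e_j-\dot e_j^0)+\int Wfe_j$, a functional of norm $O(1/j)$. Hence $U-U^0$ is compact.

For $f\in H_0$ the function $d=P_\tau f-P_\tau^0f$ vanishes on $\tau$. The two orthogonality relations and the Poincar\'e inequality on the cells give
\[
|d|^2=-\int W(P_\tau f)\,d\le C\,\mathrm{mesh}(\tau)\,|f|\,|d|.
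\]
Thus $P_\tau-P_\tau^0\to0$ in norm on $H_0$. The orthogonal projections $I-P_\tau^0$ and $I-\Pi_\tau^0$ tend to zero strongly, so their products with $U-U^0$ tend to zero in norm. It follows that
\[
(I-\Pi_\tau)U=U(I-P_\tau)=U^0(I-P_\tau^0)+o(1)=(I-\Pi_\tau^0)U+o(1),
\]
which is the first assertion.

By \eqref{SL}, $\psi_n$ changes sign within $O(n^{-2})$ of each interior point $i/n$. This accounts for all its interior zeros, so $t_i=i/n+O(n^{-2})$ uniformly. On derivatives, $P_\tau^0$ acts as the $L^2$-projection onto the span of the normalized indicators of the cells. Corresponding normalized indicators for $\tau_n^*$ and $\bar\tau_n$ differ by $O(n^{-1/2})$ in $L^2$, and at most two of these differences are nonzero at any point. Hence $P^0_{\tau_n^*}-P^0_{\bar\tau_n}=O(n^{-1/2})$ in norm, and the second assertion follows.\hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{limit}.}
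Let $\Lambda_n$ be the diagonal operator with entries $1-\rho_r(z_j)\ge0$. Then $1-\kappa_n$ is the norm of $\Pi_{\tau_n^*}\Lambda_n\Pi_{\tau_n^*}$. By \eqref{SL} and the continuity of $\rho_r$ on $[0,\infty]$, we have $\Lambda_n-\Lambda_n^0\to0$ in norm. In view of Lemma \ref{compare}, it suffices to consider Brownian motion.

Since $\sum_m\sinc^2(y+\pi m)=1$, the nonzero squared coefficients in \eqref{alias} are then
\begin{equation}\label{weights}
(g_j^{(k)})^2=\sinc^2\{\pi j/(2n)\}.
\end{equation}
Therefore $\kappa_n=\min_{1\le k<n}F(k/n)$, where
\[
F(\xi)=\sum_{m\in\mathbb Z}\sinc^2\{\pi(\xi+2m)/2\}\,\rho_r\big((\xi+2m)^2\big)
\]
is continuous on $[0,1]$. We show that $F$ is minimal at $\xi=1$.

Let $\xi=1-\delta$ with $0<\delta<1$. The numbers $|\xi+2m|$ form the pairs $l\pm\delta$, $l=1,3,\dots$, and the total weight of a pair is
\[
p_l(\delta)=\frac8{\pi^2}\cos^2\Big(\frac{\pi\delta}2\Big)\frac{l^2+\delta^2}{(l^2-\delta^2)^2}.
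\]
The numbers $y_\pm=\log(l\pm\delta)$ satisfy $y_-+y_+\le2\log l$. Lemma \ref{rho} gives $\lambda(y_-)+\lambda(y_+)\le2\lambda(\log l)$. For $l\ge3$ this follows from monotonicity and concavity, and for $l=1$ from monotonicity and oddness. So the arithmetic mean of the two values $\rho_r((l\pm\delta)^2)$ is at least $\rho_r(l^2)$. The larger value carries the larger weight, and thus
\[
F(\xi)\ge\sum_{l\text{ odd}}p_l(\delta)\rho_r(l^2)\ge\sum_{l\text{ odd}}p_l(0)\rho_r(l^2)=F(1).
\]
The second step is Chebyshev's sum inequality, as both $p_l(\delta)/p_l(0)$ and $\rho_r(l^2)$ decrease in $l$. Hence $\kappa_n\to F(1)=8\pi^{-2}\sum_{l\text{ odd}}l^{-2}\rho_r(l^2)>4/\pi^2$. The stated form follows from $\sum_{l=3,5,\dots}(l^2-1)^{-1}=1/4$.\hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{trunc}.}
By \eqref{alias} and \eqref{weights}, the leading $J\times J$ block of $\Pi^0_{\bar\tau_n}$ is diagonal with entries $\sinc^2\{\pi j/(2n)\}$. Lemma \ref{compare} now gives the limit for $\tau_n^*$.

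For the upper bound take any sequence of designs and fix a small $\epsilon>0$. Add the points $i/J$ lying in $[0,2\epsilon]\cup[1-2\epsilon,1]$, and $o(n)$ further points such that the mesh tends to zero. This does not decrease the efficiency, and the new number of cells satisfies $n\le n'\le(1+4\epsilon)n+o(n)$. By Lemma \ref{compare} we may assume $W=0$. Let $h_i$ and $m_i$ be the lengths and midpoints of the cells. We use that the partial sums of $\sum_j\cos(2\pi jm)$ are bounded uniformly in $m\in[\epsilon,1-\epsilon]$.

\emph{Case 1: some cell is longer than $2/J$.} For large $n$ its midpoint $m$ lies in $[\epsilon,1-\epsilon]$. The function $f(x)=\max\{0,1-J|x-m|\}$ satisfies $Pf=0$, $\|f\|^2=2J$ and
\[
f_j^2=4\{1-\cos(2\pi jm)\}\frac{\sin^4y}{y^2}\Big|_{y=\pi j/(2J)}.
\]
Let $E$ be the projection onto $\spn\{e_1,\dots,e_J\}$. Then $1-\eff=\|(I-P)E\|^2=\|E(I-P)\|^2\ge\|Ef\|^2/\|f\|^2$. Summation by parts removes the cosine term, and the last ratio converges to
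\[
\frac4\pi\int_0^{\pi/2}\frac{\sin^4y}{y^2}dy=\frac4\pi\Big\{\mathrm{Si}(\pi)-\frac12\mathrm{Si}(2\pi)-\frac2\pi\Big\}>0.64,
\]
where $\mathrm{Si}(\pi)=1.8519\ldots$ and $\mathrm{Si}(2\pi)=1.4181\ldots$ are values of the sine integral. Thus eventually $\eff\le0.36<4/\pi^2\le\sinc^2(\pi\xi/2)$.

\emph{Case 2: $y_i:=\pi Jh_i/2\le\pi$ for all $i$.} For $j\le J$ we have
\[
\eff\le\|Pe_j\|^2=\sum_ih_i\sinc^2(jy_i/J)\{1+\cos(2\pi jm_i)\}.
\]
Averaging over $J-\sqrt J<j\le J$ gives, with $\phi(y)=\sin^2y/y$,
\[
\eff\le\sum_ih_i\sinc^2y_i+2\epsilon+o(1)=\frac{\sum_i\phi(y_i)}{\sum_iy_i}+2\epsilon+o(1).
\]
The function $\phi(y)=\int_0^1\sin(2ys)ds$ is concave on $[0,\pi/2]$. Its tangent at $\pi/2$ is $4(\pi-y)/\pi^2$, and this line dominates $\phi$ on $[\pi/2,\pi]$ by the inequality $\sin w\ge2w/\pi$ for $w=y-\pi/2$. So $\phi$ has a concave majorant on $[0,\pi]$ which agrees with it on $[0,\pi/2]$. The mean $\bar y=\pi J/(2n')$ of the $y_i$ is at most $\pi/2$, and Jensen's inequality yields $\eff\le\sinc^2\bar y+2\epsilon+o(1)$. Letting $n\to\infty$ and then $\epsilon\to0$ completes the proof.\hfill$\Box$

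\medskip\noindent{\bf Proof of Corollary \ref{below}.}
By \eqref{hom},
\begin{equation}\label{loss}
1-\eff(\tau,\F_r(Q))=\sup_{0\ne f\in\mathcal D}\frac{\|(I-P_\tau)f\|^2}{\sum_j(1+z_j^r/\gamma)f_j^2}.
\end{equation}
For $\tau_n^*$, inequality \eqref{MM} bounds this by $\max_{z>0}z/(1+z^r/\gamma)=\Delta$. For the lower bound, define $\xi$ by $\xi^{2r}=\gamma/(r-1)$ and restrict $f$ to $\spn\{e_1,\dots,e_J\}$, where $J<n$ and $J/n\to\xi$. Since $z_J\to\xi^2$, Theorem \ref{trunc} gives the asymptotic lower bound $\frac{r-1}r\{1-\sinc^2(\pi\xi/2)\}$. Finally,
\[
\frac{1-\sinc^2y}{y^2}=4\int_0^1(1-s)s^2\sinc^2(ys)\,ds
\]
decreases on $(0,\pi/2]$, so that $1-\sinc^2(\pi\xi/2)\ge(1-4/\pi^2)\xi^2$.\hfill$\Box$

\medskip\noindent{\bf Proof of Proposition \ref{unlock}.}
We have $\|P_\tau f\|^2=\sum_i(t_i-t_{i-1})s_i^2$, where $s_i$ is the difference quotient of $f$ on the $i$th cell. Equip $\mathcal D$ with the norm given by the denominator in \eqref{loss}. It is then compactly embedded in $H_0$ and continuously embedded in $C^2$. Thus \eqref{loss} is the largest eigenvalue of a compact operator which is continuously differentiable in $t_1$. It suffices to show that at $\bar\tau_n$ this eigenvalue is simple and that its eigenfunction $f$ satisfies
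\begin{equation}\label{deriv}
\frac\partial{\partial t_1}\|P_\tau f\|^2=(s_1-s_2)\{2\dot f(t_1)-s_1-s_2\}\ne0.
\end{equation}

Let $\kappa$ be the efficiency of $\bar\tau_n$ and put $\nu=(1-\kappa)/(\kappa\gamma)$. The eigenvalue equation reads $\kappa(1-\nu z_j^2)f_j=(Pf)_j$. By Theorem \ref{main} and the continuity of $\kappa$ in $\gamma$, we have $\nu>1$ for $\gamma<\gamma_n$, and $\nu\to1$, $\kappa\to\kappa_n$ as $\gamma\uparrow\gamma_n$. For $\gamma$ close to $\gamma_n$, the factor $1-\nu z_j^2$ is therefore positive for $j<n$ and negative for $j\ge n$. In particular, $f$ is determined by $Pf\ne0$.

If $\ip{Pf}{g^{(k)}}\ne0$, then $\sum_j(g_j^{(k)})^2/(1-\nu z_j^2)=\kappa$. By \eqref{Gamma} and the strict monotonicity in \eqref{explicit}, this forces $k=n-1$ when $\gamma$ is close to $\gamma_n$. Hence the eigenvalue is simple and, up to a factor,
\[
f(t)=\sum_{m\in\mathbb Z}a_m\sin(\omega_mt),\qquad\omega_m=\pi(n-1+2mn),\qquad a_m=\frac{\omega_m^{-2}}{1-\nu(\omega_m/\pi n)^4}.
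\]
On the grid, $f(t)=a\sin(\omega_0t)$ with $a=\sum_ma_m\ne0$. With $\vartheta=\omega_0/n\in(\pi/2,\pi)$ we obtain $s_1-s_2=2na\sin\vartheta\,(1-\cos\vartheta)\ne0$ and
\[
2\dot f(t_1)-s_1-s_2=2\cos\vartheta\Big\{\sum_ma_m\omega_m-na\sin\vartheta\Big\}.
\]
Here $a_0>0$ and $a_m<0$ for $m\ne0$. In the order $m=-1,1,-2,2,\dots$, the terms $a_m\omega_m$ alternate in sign and decrease in modulus, and the first one is positive. Therefore $\sum_ma_m\omega_m>a_0\omega_0>na_0\sin\vartheta>na\sin\vartheta$, which proves \eqref{deriv}.\hfill$\Box$

\end{document}
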